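# How Costly Is Learning from a Strategic Follower? A Logarithmic Law for Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader commits to a policy for $T$ rounds against a fully strategic follower whose type she does not know. Her optimal utility $U_T$ grows at a rate $V$ given by a convex program, and the shortfall $TV-U_T$ can be of order $\sqrt T$. We prove that this order is exceptional. For any numbers of types and actions, almost every game satisfies $U_T=TV-O(\log T)$, and an explicit policy attains the bound. The logarithm is necessary on a set of games of positive measure. For two types we find its exact coefficient, which triples when the leader's threats bind at two beliefs instead of one. The same laws hold for almost every zero-sum repeated game with incomplete information on one side.

## 1 Introduction

A seller who meets the same patient buyer many times gains nothing by adapting her prices. Albert, Dawkins, Han and Xu [1] call this the No Learning Theorem and ask whether it is typical of dynamic Bayesian Stackelberg games. They give a sufficient condition under which adaptation helps, with a gain collected in the last round, and study that condition in random games. They also show that a dynamic policy comes within $O(\sqrt T)$ of the best static menu.

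The optimal policy itself has remained hard to analyze. The exact program in [1] has size exponential in $T$, and convergence of the optimal utility is left open there. Arunachaleswaran, Collina and Schneider [2] identify the long-run value $V$, up to $o(T)$ errors in utilities and incentives.

We study what those errors conceal. Against a known type, the leader falls short of $TV$ by only a constant [3]. Against an unknown type she must deter deviations without knowing whom she is punishing, and the follower can profit while she finds out. We therefore call $TV-U_T$ the *cost of learning*. How large is it in a typical game?

### 1.1 Contributions

Our main contribution is that the cost of learning is $O(\log T)$ in almost every game (Theorems 1 and 2). The follower is as patient as the leader and best responds exactly. The benchmark $TV$ bounds the utility of every dynamic policy.

Our second contribution is the exact asymptotics for two types (Theorem 3). In almost every such game the cost is bounded or equals $(\kappa+o(1))\ln T$, with $\kappa$ explicit.

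Third, both results carry over to the zero-sum games of Aumann and Maschler (Corollary 1). Their $1/\sqrt T$ error term is tight only on a null set.

Along the way we record a necessary and sufficient condition for effective learning. We also replace the $O(\sqrt T)$ comparison with static menus by $O(1)$ (Proposition 1).

### 1.2 Related Work

Positive results on learning from non-myopic agents commonly assume that the agent is less patient than the learner [4, 5]. Like [1], we make no such assumption.

#### 1.2.1 Commitment in Repeated Games

Our program for $V$ is the menu program of [2]. Its constraints also appear in Shalev's description of equilibria with known own payoffs [6]. The device of a script backed by a threat and a final reward comes from Collina, Arunachaleswaran and Kearns [3], who treat a single type.

#### 1.2.2 Repeated Games with Incomplete Information

Aumann and Maschler [7] proved an $O(1/\sqrt T)$ error bound for zero-sum games. Zamir [8] gave examples and sufficient conditions for the orders $1/\sqrt T$, $(\log T)/T$ and $1/T$. Sandomirskiy [9] gave conditions for bounded total error in almost-fair games. We know of no earlier generic bound for an arbitrary number of states, and no earlier formula for the logarithmic coefficient. Our passage to a dual differential equation follows an idea of De Meyer [10].

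#### 1.2.3 Other Related Work

Threats against all types at once are an instance of Blackwell approachability [11], which can be solved by regularized online learning [12, 13]. Fast rates are known for targets with smooth boundary [13] and for polytopes approachable in pure actions [14]. Our target is an orthant that may require mixed actions, so neither result applies. Our genericity proof uses an idea from generic semialgebraic optimization [15].

## 2 Preliminaries and Problem Setup

### 2.1 Dynamic Bayesian Stackelberg Games

The leader has $m\ge2$ actions and payoff matrix $R$. The follower has $n\ge2$ actions and a fixed private type $\theta\in[K]$, with prior probability $\mu_\theta>0$ and payoff matrix $C^\theta$. Payoffs lie in $[0,1]$, up to rescaling. We write $C(x,y)=x^\top Cy$, $C\cdot\zeta=\sum_{ij}C_{ij}\zeta_{ij}$ and $C^q=\sum_\theta q_\theta C^\theta$.

A *policy* maps the follower's past actions to a mixed strategy $x_t\in\Delta^m$. The follower sees the policy and maximizes his total payoff over $T$ rounds, breaking ties for the leader. Let $U_T$ be the supremum of her expected total payoff. As in [1], a policy *learns effectively* if it beats the repeated Bayesian Stackelberg equilibrium (BSE) and plays differently against some two types.

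**Assumption 1.** Each $C^\theta$ has a unique largest entry, and no $C^\theta$ is a positive affine transformation of another.

This holds outside a null set, and we assume it throughout. Constants in $O(\cdot)$, and small constants $c>0$, may depend on the game but not on $T$.

### 2.2 The Long-Run Value

Let $u(q)=\min_x\max_jC^q(x,j)$ and
$$W=\{w\in\mathbb R^K:\ q\cdot w\ge u(q)\text{ for all }q\in\Delta^K\}.$$
Let $W_T$ be the set of vectors $d$ such that some $T$-round policy holds every type $\theta$ to at most $d_\theta$ on every action sequence. We call such a policy a *threat*. Repeating an optimal strategy of $C^q$ shows that $W_T\subseteq TW$. Blackwell's theorem [11] gives $Tw+O(\sqrt T)\mathbf 1\in W_T$ for each $w\in W$.

An *assignment* $z$ gives each type a distribution $z_\theta\in\Delta^{mn}$ over action pairs. Put $w_\theta(z)=C^\theta\cdot z_\theta$ and $U(z)=\sum_\theta\mu_\theta R\cdot z_\theta$. Let $\mathcal P$ be the polytope of assignments with $C^\theta\cdot z_\theta\ge C^\theta\cdot z_{\theta'}$ for all $\theta,\theta'$. Define
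$$V=\max\{U(z):z\in\mathcal P,\ w(z)\in W\},\qquad \mathrm{Reg}_T=TV-U_T. \tag{1}$$

**Definition 1 (Contacts).** For $w\in W$, subtract $w_\theta$ from every entry of $C^\theta$ to get $A^\theta$. Let $g(q)=q\cdot w-u(q)\ge0$. The *contacts* are the points of $Q=\{q\in\Delta^K:g(q)=0\}$.

**Definition 2 (Multipliers).** Let $z$ be feasible in (1) and $w=w(z)$. Let $\Lambda_\theta$ be the set of $\lambda\in\mathbb R^K$ such that:

- $z_\theta$ maximizes $(R+C^\lambda)\cdot\zeta$ over $\zeta\in\Delta^{mn}$;
- $\lambda_{\theta'}\le0$ for $\theta'\ne\theta$, with $\lambda_{\theta'}=0$ unless $A^{\theta'}\cdot z_\theta=0$.

A *multiplier* is a point of $(\sum_\theta\mu_\theta\Lambda_\theta)\cap\operatorname{cone}Q$. Here cone means convex cone, and $\operatorname{cone}\emptyset=\{0\}$.

**Proposition 1.**

1. $0\le\mathrm{Reg}_T=O(\sqrt T)$.
2. For $K\ge2$, effective learning is possible for some $T$ if and only if the assignment induced by the BSE has no multiplier. It is then possible for all large $T$.
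3. $U_T\ge T\,U^{\rm RME}-O(1)$, where $U^{\rm RME}$ is the value of the optimal static randomized menu of [1].

The proof is in Appendix A.

## 3 The Cost of Learning

We begin with three examples, each with two equally likely types. They are verified in Appendix E.

**Example 1 (Security game).** The leader guards one of two targets, and earns 1 if the follower attacks it. Type $\theta$ earns 1 if he attacks target $\theta$ while it is unguarded. All other payoffs are 0. The BSE earns $1/2$ per round, whereas
$$U_T=\tfrac34T-(\tfrac1{16}+o(1))\ln T.$$

**Example 2 (Security game with retreat).** Add a third follower action that pays $4/9$ to type 2, and 0 to type 1 and the leader. Then
$$U_T=\tfrac{13}{18}T-(\tfrac18+o(1))\ln T.$$

**Example 3 (Trading game).** The leader posts a price $x\in[0,1]$ by mixing the prices 0 and 1. The follower sells ($s=1$) or buys ($s=-1$). He earns $s(x-\theta/3)$ for $\theta\in\{1,2\}$, and she earns $s(\frac12-x)$. Then
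$$U_T=\tfrac16T-\Theta(\sqrt T).$$

### 3.1 A Sufficient Condition for Logarithmic Cost

In Example 3 every belief is a contact. The next condition excludes such behavior. Let $Q_j=\{q\in\Delta^K:A^q(i,j)\ge0\text{ for all }i\}$ be the set of contacts at which the pure action $j$ is optimal for the follower.

**Definition 3 (Regularity).** A vector $w\in W$ is *regular* if the following hold.

- **(R1)** If $Q_j\neq\emptyset$, some $x\in\Delta^m$ satisfies $A^\theta(x,j)\le0$ for all $\theta$, and $A^q(x,j')<0$ for all $q\in Q_j$ and $j'\ne j$.
- **(R2)** The set $Q\setminus\bigcup_jQ_j$ is finite. Each of its points $v$ is a vertex of the polytope $\Pi=\operatorname{conv}Q$, and $g(q)\ge c|q-v|^2$ near $v$.

A point $v$ in (R2) is *sharp* if $g(q)\ge c|q-v|$ near $v$, and *curved* otherwise.

**Theorem 1.** *If $w(z)$ is regular for some optimal $z$, then $\mathrm{Reg}_T=O(\log T)$. If also no contact is curved, then $\mathrm{Reg}_T=O(1)$.*

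The policy elicits a report and follows a script. After a deviation, it tracks a belief by solving a convex program in $K$ variables each round, regularized by a softened barrier for $\Pi$. See Appendix B.

### 3.2 Logarithmic Cost in Random Games

**Theorem 2.** *Fix $m,n,K$. For Lebesgue-almost every $(R,C^1,\dots,C^K,\mu)$, every optimal $z$ has regular $w(z)$. Hence*
$$U_T=TV-O(\log T).$$
*For $m=n=K=2$, the cost is $\Theta(\log T)$ on a set of positive measure.*

Thus the bound holds with probability one whenever the game is drawn from a density. The proof, in Appendix C, is unchanged if $R$ depends on the type.

The difficulty is that $w(z)$ is not a random point of the boundary of $W$. Optimization drives it to places where several contacts and incentive constraints bind together. We show that the normals of these constraints lie in linearly independent subspaces, one for each outcome at which they bind. Regularity follows from this independence.

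### 3.3 The Exact Cost with Two Types

Let $K=2$, and identify $q=(1-p,p)$ with $p$. We need one more condition on an optimal $z$.

- **(R3)** Every curved contact $q$ is interior, and both players have unique optimal strategies in $A^q$. If there is a curved contact, then $|Q|\le2$. If $|Q|=2$ and some multiplier is a positive multiple of a curved contact, then some multiplier is interior to $\operatorname{cone}Q$.

Let $B=A^2-A^1$. At a curved contact $q$ with optimal strategies $x,y$, put
$$\sigma_q^2=\sum_jy_jB(x,j)^2,\qquad h_q=-u''(p).$$

**Theorem 3.** *Conditions (R1)–(R3) hold in almost every two-type game. Whenever they hold and some contact is curved, $\mathrm{Reg}_T=(\kappa+o(1))\ln T$, where*
$$\kappa=\frac\nu2\,\max\sum_{q\text{ curved}}\alpha_q\frac{\sigma_q^2}{h_q},\qquad \nu=\begin{cases}1&\text{if }|Q|=1,\\3&\text{if }|Q|=2.\end{cases}$$
*The maximum is over multipliers $\sum_{q\in Q}\alpha_qq$.*

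The proof is in Appendix D. As intuition only, a threat must steer the difference between the two types' cumulative payoffs to a prescribed endpoint. A random walk lands there with probability of order $T^{-1/2}$. A second contact also confines the walk to a half-line, which lowers the probability to order $T^{-3/2}$. The cost of steering is proportional to the negative logarithm of that probability. The same change from $1/2$ to $3/2$ produces Bramson's correction for branching Brownian motion [16].

## 4 Zero-Sum Games with Incomplete Information

Let $v_T(p)$ be the per-round value of the Aumann–Maschler game with matrices $C^\theta$ and prior $p$. The informed player chooses columns and maximizes. The limit of $v_T$ is the concave envelope $\operatorname{cav}u$ [7].

**Corollary 1.** *For almost every $(C^1,\dots,C^K,p)$,*
$$0\le v_T(p)-\operatorname{cav}u(p)=O\!\left(\frac{\log T}T\right).$$
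*For $K=2$, let $w$ be the tangent to $\operatorname{cav}u$ at $p$. If no contact is curved, the error is $O(1/T)$. Otherwise it is $(\kappa+o(1))(\ln T)/T$, with $\kappa$ as in Theorem 3 and weights determined by $p=\sum_q\alpha_qq$.*

## 5 Conclusion

In almost every game, a leader facing a fully strategic follower of unknown type comes within $O(\log T)$ of her long-run optimum, and this order cannot be improved.

Several questions remain. Our constants depend on the game, and we do not bound their distribution in random games. The genericity proof perturbs the prior, so it does not cover every fixed prior. For three or more types, we do not know whether $\mathrm{Reg}_T/\ln T$ converges.

## Appendix A: Omitted Details for Section 2

### A.1 Duality

Let $M_\theta$ be the largest entry of $C^\theta$. The uniform leader strategy holds each type strictly below $M_\theta$. So the assignment of favorite cells lies in $\mathcal P$ and strictly satisfies the convex constraint $\max_q[u(q)-q\cdot w]\le0$. When this constraint binds, its subdifferential in $w$ is $-\operatorname{conv}Q$.

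By the Karush–Kuhn–Tucker theorem, a feasible $z$ is optimal exactly when it maximizes $U+\bar q\cdot w(\cdot)$ over $\mathcal P$ for some $\bar q\in\operatorname{cone}Q$. Dualizing the inequalities of $\mathcal P$ shows that this maximization property is equivalent to $\bar q\in\sum_\theta\mu_\theta\Lambda_\theta$. Thus *$z$ is optimal if and only if it has a multiplier.*

Fix an optimal $z$ and let $w=w(z)$. For $q\ge0$ put
$$e_T(q)=\inf\{q\cdot d:Tw+d\in W_T\}.$$
This function is concave and positively homogeneous, and $e_T\ge-Tg$.

Under any policy, averaging $x_t\otimes e_{j_t}$ along each type's best response gives an assignment $z'$. Types can imitate one another, so $z'\in\mathcal P$. They best respond, so $Tw(z')\in W_T$. Hence every multiplier $\bar q$ satisfies
$$\mathrm{Reg}_T\ge e_T(\bar q)\ge0. \tag{2}$$

### A.2 From Threats to Policies

**Lemma 1.** *There is a constant $c_0$ with the following property. Let $z^1,\dots,z^N\in\mathcal P$ consist of at most two constant blocks, and let $\beta\ge1$. Suppose that*
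$$\sum_{t>N-\tau}w(z^t)+\beta\mathbf1\in W_\tau\quad\text{for all }\tau\le N.$$
*Then for $T\ge N+c_0\beta$, some policy earns at least $\sum_tU(z^t)-O(1)$ and plays differently against any two types.*

*Proof.* To *realize* $\zeta\in\Delta^{mn}$, prescribe follower actions whose counts in every prefix are within $O(1)$ of the column marginals of $\zeta$. When $j$ is prescribed, the leader plays the conditional distribution of $\zeta$ given $j$.

Let $s_\theta$ be the uniform distribution plus a small fixed multiple of the unit vector along $C^\theta$ minus its mean. By Cauchy–Schwarz and Assumption 1, there is $\delta>0$ with $C^\theta\cdot s_\theta\ge C^\theta\cdot s_{\theta'}+\delta$ for $\theta'\ne\theta$. Shrink $\delta$ so that the uniform strategy holds each type to $M_\theta-\delta$.

The leader reads the first $\lceil\log_nK\rceil$ actions as a report $\theta$, through a fixed surjection. For one round she plays a strategy that is different for each report. She then runs three phases:

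1. She realizes $s_\theta$ for $L_1$ rounds.
2. She realizes $z^1_\theta,\dots,z^N_\theta$.
3. She offers the favorite cell of $\theta$ for the remaining $L_3$ rounds.

If the follower disobeys in phase 1 or 2, she uses the assumed threat for what remains of phase 2, and plays uniformly in phase 3.

Compare each alternative with truthful obedience. Since $z^t\in\mathcal P$, a false report followed by obedience gains at most $O(1)-\delta L_1$. Any report followed by disobedience gains at most $O(L_1)+\beta-\delta L_3$. Choose $L_1$ and then $c_0$ so that both are negative. Every best response is then truthful and obeys in phase 2. ∎

*Proof of Proposition 1.* For part 1, combine (2) with Lemma 1 for a constant optimal assignment and $\beta=O(\sqrt T)$.

For part 2, the BSE assignment is feasible in (1). If it has a multiplier, it is optimal and no policy beats it. Otherwise $V$ exceeds its value, and the policy of Lemma 1 learns effectively for all large $T$.

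For part 3, an incentive compatible menu $(p_{\theta j},x_{\theta j})$ gives an assignment $z_\theta=\sum_jp_{\theta j}x_{\theta j}\otimes e_j$ in $\mathcal P$. Incentive compatibility implies that the fixed strategy $\sum_jp_{1j}x_{1j}$ holds every type to $w_\theta(z)$. Apply Lemma 1 with $\beta=1$. ∎

## Appendix B: Proof of Theorem 1

Throughout, $\tau$ counts the rounds that remain. For a differentiable convex function $\Psi_\tau$ on $\Delta^K$, write
$$D_\tau(q',q)=\Psi_\tau(q')-\Psi_\tau(q)-\nabla\Psi_\tau(q)\cdot(q'-q).$$

**Lemma 2.** *Suppose that for every $\tau$ and $q$ there is $x$ such that, for all $j$ and $q'$,*
$$A^{q'}(x,j)-D_\tau(q',q)+\Psi_{\tau+1}(q)-\Psi_\tau(q)\le\rho_\tau. \tag{3}$$
*Then $Tw+d+\beta\mathbf1\in W_T$ for every $d\in\mathbb R^K$, where*
$$\beta=\max_q[-q\cdot d-\Psi_{T+1}(q)]+\max\Psi_1+\sum_{\tau\le T}\rho_\tau.$$

*Proof.* Start from $S_T=-d$. With $\tau$ rounds left, choose $q$ maximizing $q\cdot S_\tau-\Psi_\tau(q)$ and play the $x$ of (3). After seeing $j$, set $S_{\tau-1}=S_\tau+(A^\theta(x,j))_\theta$. By optimality of $q$, every $q'$ satisfies
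$$\begin{aligned}q'\cdot S_{\tau-1}-\Psi_\tau(q')&\le q\cdot S_\tau-\Psi_\tau(q)-D_\tau(q',q)+A^{q'}(x,j)\\&\le q\cdot S_\tau-\Psi_{\tau+1}(q)+\rho_\tau.\end{aligned}$$
So $H_\tau=\max_q[q\cdot S_\tau-\Psi_{\tau+1}(q)]$ satisfies $H_{\tau-1}\le H_\tau+\rho_\tau$. Every coordinate of $S_0$ is at most $H_0+\max\Psi_1$. ∎

We now construct the regularizer. Describe $\Pi$, inside the hyperplane $\sum q_\theta=1$, by finitely many affine inequalities $\ell\ge0$ with $|\ell|\le1$ on $\Delta^K$. If $Q$ is empty, let $\Pi$ be any single point of $\Delta^K$. Write $d_\Pi(q)=\operatorname{dist}(q,\Pi)$.

Fix $a\in\{1,2\}$. Let $\varepsilon_\tau=\tau^{-2}$ if $a=1$, and $\varepsilon_\tau=\tau^{-1/2}$ if $a=2$. For a large constant $b$, define
$$\phi_\tau(r)=\int_r^1\frac{t-r}{(|t|+\varepsilon_\tau)^a}\,dt,\qquad\Psi^{(a)}_\tau(q)=b\sum_\ell\phi_\tau(\ell(q))\ge0.$$

**Lemma 3.** *Let $w$ be regular. Then*
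$$\Psi^{(a)}_{\tau+1}(q)-\Psi^{(a)}_\tau(q)=O\big(\varepsilon_\tau^a+d_\Pi(q)\varepsilon_\tau^{a/2}\big). \tag{4}$$
*If $a=2$ or no contact is curved, then for each $q$ there is $x$ with*
$$A^{q'}(x,j)-D_\tau(q',q)\le-c\,d_\Pi(q)^2+O(\varepsilon_\tau^a)\quad\text{for all }j,q'. \tag{5}$$
*In all cases, (5) holds for $q$ near any contact that is not curved.*

*Proof.* Let $r^-=\max(-r,0)$. Differentiate the integrand in $\varepsilon$ and use $t-r\le|t|+r^-$. This bounds $\phi_{\tau+1}(r)-\phi_\tau(r)$ by
$$O\big(\tau^{-3/2}(\tau^{1/2}+r^-\tau)\big)\ \text{ if }a=2,\qquad O\big(\tau^{-3}(\ln 2\tau+r^-\tau^2)\big)\ \text{ if }a=1.$$
Since $\ell(q)^-=O(d_\Pi(q))$, (4) follows. For (5) there are two cases.

*Case 1: $d=\operatorname{dist}(q,Q_j)\le\delta$, for a small constant $\delta$.* By Hoffman's error bound for linear inequalities, some row $i$ has $A^q(i,j)\le-cd$. Take $x$ from (R1) and play $x'=(1-d)x+de_i$. Then
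$$A^{q'}(x',j)\le d\big(-cd+O(|q'-q|)\big)\le-\tfrac c2d^2+O(|q'-q|^2).$$
For $j'\ne j$, (R1) and compactness bound $A^{q'}(x',j')$ by a negative constant unless $|q'-q|>\delta$. So an estimate of the same form holds for $j'$. Since $\phi_\tau''\ge1/4$, the divergence $D_\tau$ absorbs the term $O(|q'-q|^2)$ for large $b$. Finally, $d\ge d_\Pi(q)$.

*Case 2: the remaining $q$ covered by the statement.* By (R2) and compactness, $g(q)\ge c|q-v|^a$ for some vertex $v$ of $\Pi$. Play an optimal $x$ of $A^q$, so that
$$A^{q'}(x,j)\le-g(q)+O(|q'-q|).$$

Let $D^\phi$ be the divergence of $\phi_\tau$. For every $\eta>0$ and $r,r'\in[-1,1]$,
$$|r'-r|\le\eta(|r|+\varepsilon_\tau)^a+O_\eta(1)\,D^\phi(r',r). \tag{6}$$
Indeed, $D^\phi(r',r)\ge(r'-r)^2/[2(|r|+\varepsilon_\tau+|r'-r|)^a]$. If $|r'-r|$ exceeds the first term on the right of (6), this denominator is $O_\eta(|r'-r|)$.

Because $v$ is a vertex, $|q'-q|=O(\sum_{\ell(v)=0}|\ell(q')-\ell(q)|)$. These forms also satisfy $|\ell(q)|=O(|q-v|)$. Apply (6) to each of them, with $\eta$ small and then $b$ large. The left side of (5) is then at most $-\frac c2|q-v|^a+O(\varepsilon_\tau^a)$, which implies (5). ∎

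Use $a=1$ if no contact is curved, and $a=2$ otherwise. Adding (4) and (5) and completing the square gives (3) with $\rho_\tau=O(\varepsilon_\tau^a)$. These terms sum to $O(1)$ for $a=1$ and to $O(\log T)$ for $a=2$. Lemma 2 with $d=0$, followed by Lemma 1, proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

We drop the normalization of $\mu$, which only rescales the objective. Outside a null set, the entries of $R$, $C=(C^\theta)_\theta$ and $\mu$ are algebraically independent over $\mathbb Q$. Fix such a game, an optimal $z$, and $w=w(z)$.

A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(st)=s\,\partial t+t\,\partial s$. Derivations take arbitrary prescribed values on algebraically independent numbers [17]. They let us differentiate identities without first knowing that their solutions vary smoothly. If $x$ is a probability vector, then $\partial x$ sums to zero and is supported within the support of $x$.

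**Lemma 4.** *Let $Y\subset\mathbb R^K$ be closed, convex and semialgebraic over a subfield $k\subset\mathbb R$. Suppose that its support function $H$ is finite near $\mu$, and that the coordinates of $\mu$ are algebraically independent over $k$. Let $r$ maximize $\mu\cdot r$ over $Y$. If $s\cdot\partial r=0$ for every derivation vanishing on $k$, then $s$ is a linear combination of vectors $\mu'$ near $\mu$ that $r$ also maximizes.*

*Proof.* We use standard facts from [18]. The boundary of a set defined over $k$ lies in the zero set of a nonzero polynomial over $k$, so it misses $\mu$. Hence $H$ is $C^2$ near $\mu$, its Hessian has constant rank there, and $r=\nabla H(\mu)$.

Each $r_\theta$ is algebraic over $k(\mu)$. For the same reason as above, its minimal polynomial equation is satisfied by the corresponding coordinate of $\nabla H$ throughout a neighborhood of $\mu$. Differentiating that equation, once with $\partial$ and once in the usual sense, gives $\partial r=\nabla^2H(\mu)\,\partial\mu$.

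Thus $s\in\ker\nabla^2H(\mu)$. By the constant rank theorem, this kernel is the tangent space of $\{\mu':\nabla H(\mu')=r\}$. ∎

### C.1 The Binding Constraints Are Independent

Define
$$\mathcal N=\{\Gamma\in\mathbb R^K\otimes\mathbb R^{mn}:\langle\partial A,\Gamma\rangle=0\text{ for all }\partial\},\qquad E_\zeta=\{\lambda:\lambda\otimes\zeta\in\mathcal N\}$$
for $\zeta\in\Delta^{mn}$. Writing $\bar\Gamma_\theta=\sum_{ij}\Gamma_{\theta ij}$, we have
$$\langle\partial A,\Gamma\rangle=\langle\partial C,\Gamma\rangle-\bar\Gamma\cdot\partial w. \tag{7}$$
Since $\partial C$ is arbitrary, the map $\Gamma\mapsto\bar\Gamma$ is injective on $\mathcal N$.

**Lemma 5.** *The subspaces $E_\zeta$ are linearly independent. In particular, at most $K$ of them are nonzero.*

*Proof.* Suppose that a finite sum $\sum\lambda_\zeta$ with $\lambda_\zeta\in E_\zeta$ vanishes. Injectivity gives $\sum\lambda_\zeta\otimes\zeta=0$. So $\sum\zeta_{ij}\lambda_\zeta=0$ for every cell $(i,j)$, which is a relation of the same kind. Iterating gives $\sum f(\zeta)\lambda_\zeta=0$ for every polynomial $f$. Hence each $\lambda_\zeta$ is zero. ∎

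Two families of vectors lie in these subspaces.

*Incentive constraints.* Call $\lambda$ a *wall* at $z_\theta$ if it is supported on $\{\theta':A^{\theta'}\cdot z_\theta=0\}$ and $C^\lambda$ is constant on the support of $z_\theta$. Differentiate the equations $A^{\theta'}\cdot z_\theta=0$ and sum them with weights $\lambda$. This shows $\lambda\in E_{z_\theta}$.

*Contacts.* The function $f(q,y)=\min_iA^q(i,y)$ is nonpositive on $\Delta^K\times\Delta^n$, and $g(q)=-\max_yf(q,y)$. At a zero $(q,y)$ of $f$, all feasible directional derivatives are nonpositive. The minimax theorem then gives $x\in\Delta^m$ with
$$A^\theta(x,y)\le0,\qquad A^q(i,y)\ge0,\qquad A^q(x,j)\le0\qquad\text{for all }\theta,i,j.$$
Call $(q,x,y)$ a *contact triple*, and put $\zeta=x\otimes y$. Let $S,I,J$ be the supports of $q,x,y$. Let $S'\supseteq S$, $I'\supseteq I$ and $J'\supseteq J$ be the sets where the three inequalities are tight. Define
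$$\mathcal T=\mathbb R^I\otimes y+x\otimes\mathbb R^J,\qquad\mathcal L=\{\lambda\in\mathbb R^{S'}:A^\lambda\text{ vanishes on }\mathcal T\}.$$
Then $q\in\mathcal L$ and $\partial\zeta\in\mathcal T$. Differentiating $A^\theta\cdot\zeta=0$ gives
$$\partial A^\theta\cdot\zeta=-A^\theta\cdot\partial\zeta\qquad(\theta\in S'). \tag{8}$$
Therefore $\mathcal L\subseteq E_\zeta$.

**Lemma 6.** $\mathcal N=\bigoplus_\zeta E_\zeta\otimes\zeta$.

*Proof.* By injectivity, it suffices to show that for $\Gamma\in\mathcal N$, the vector $\bar\Gamma$ is spanned by walls and contacts. Fix a multiplier $\bar q=\sum\mu_\theta\lambda^\theta$ with $\lambda^\theta\in\Lambda_\theta$.

*Step 1: the $\lambda^\theta$ and the walls span $\mathbb R^K$.* Let $d$ be orthogonal to all of them, and let $|d|$ be its vector of absolute values. The sign pattern of $\lambda^\theta$ gives $\lambda^\theta\cdot|d|\le0$. So $\bar q\cdot|d|\le0$, and $d$ vanishes on the support of $\bar q$.

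Since $d$ is orthogonal to the walls at $z_\theta$, there is a vector $\dot z_\theta$ of sum zero, supported within the support of $z_\theta$, such that
$$C^{\theta'}\cdot\dot z_\theta=d_{\theta'}\quad\text{whenever }A^{\theta'}\cdot z_\theta=0.$$
These conditions, together with $d=0$ on the support of $\bar q$, form a homogeneous linear system in $(\dot z,d)$ over $\mathbb Q(C)$. Since $R+C^{\lambda^\theta}$ is constant on the support of $z_\theta$, every solution satisfies
$$\sum_\theta\mu_\theta R\cdot\dot z_\theta=-\sum_\theta\mu_\theta\lambda^\theta\cdot d=-\bar q\cdot d=0.$$
The solution space has a basis over $\mathbb Q(C)$, and the numbers $\mu_\theta R_{ij}$ are linearly independent over that field. Hence $\dot z=0$ and $d=0$.

*Step 2.* By Step 1, write $\bar\Gamma=\sum s_\theta\lambda^\theta+\text{walls}$. Let $r_\theta=R\cdot z_\theta$, and let $\partial$ vanish on $\mathbb Q(R,C)$. By (7), $\partial w$ is orthogonal to $\bar\Gamma$ and to the walls. Also
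$$\partial r_\theta=-C^{\lambda^\theta}\cdot\partial z_\theta=-\lambda^\theta\cdot\partial w.$$
Thus $s\cdot\partial r=0$. Apply Lemma 4 to the set of vectors $(R\cdot z'_\theta)_\theta$ with $z'$ feasible in (1). It shows that $s$ is a combination of priors $\mu'$ for which $z$ is optimal.

Each such $\mu'$ has a multiplier $\sum\mu'_\theta\lambda'^\theta\in\operatorname{cone}Q$, and each difference $\lambda'^\theta-\lambda^\theta$ is a wall. So $\sum\mu'_\theta\lambda^\theta$ is spanned by walls and contacts. The same follows for $\bar\Gamma$. ∎

### C.2 Every Contact Is Nondegenerate

Fix a contact triple. Let $\mathcal T'=\mathbb R^{I'}\otimes y+x\otimes\mathbb R^{J'}$ and
$$\mathcal K=\{\eta\in\mathcal T:A^\theta\cdot\eta=0\ \forall\theta\in S'\},\qquad\mathcal K'=\{\eta\in\mathcal T':A^\theta\cdot\eta=0\ \forall\theta\in S\}.$$
Then $\zeta\in\mathcal K\subseteq\mathcal K'$. For $\eta=a\otimes y+x\otimes b$ and $\eta'=a'\otimes y+x\otimes b'$, put
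$$\mathcal B_\lambda(\eta,\eta')=A^\lambda(a,b')+A^\lambda(a',b).$$
This form is well defined on $\mathcal T$ for $\lambda\in\mathcal L$, and on $\mathcal T'$ for $\lambda=q$. It vanishes when either argument is $\zeta$.

**Lemma 7.** *We have $\mathcal K'=\mathcal K$, and $\mathcal B_q$ is nondegenerate on $\mathcal K/\mathbb R\zeta$. If $\mathcal K\ne\mathbb R\zeta$, then $\mathcal L=\mathbb Rq$.*

*Proof.* Let $(\lambda,\eta)$ belong to $\mathcal L\times\mathcal K$ or to $\{q\}\times\mathcal K'$. Differentiate the identities $A^\lambda(i,y)=0$ and $A^\lambda(x,j)=0$, and sum them with weights $a_i$ and $b_j$. The terms in $\partial\lambda$ add up to $A^{\partial\lambda}\cdot\eta=0$. What remains is
$$\langle\partial A,\lambda\otimes\eta\rangle=-\mathcal B_\lambda(\eta,\partial\zeta).$$

Take such pairs $(\lambda_s,\eta_s)$ with the $\lambda_s$ linearly independent. We claim:

> If $\sum_s\mathcal B_{\lambda_s}(\eta_s,\cdot)$ vanishes on $\mathcal K$, then every $\eta_s$ lies in $\mathbb R\zeta$.

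Indeed, this functional then agrees on $\mathcal T$ with $A^\pi$ for some $\pi\in\mathbb R^{S'}$. By (8), $\sum\lambda_s\otimes\eta_s-\pi\otimes\zeta\in\mathcal N$. Apply to the second factor any linear form $\ell$ with $\ell(\zeta)=0$. By Lemma 6, $\sum\ell(\eta_s)\lambda_s$ lies in $\bigoplus_{\zeta'\ne\zeta}E_{\zeta'}$. It also lies in $E_\zeta$, so it is zero. Thus $\ell(\eta_s)=0$ for every such $\ell$, proving the claim.

With one pair, the claim says that $\mathcal B_q$ embeds $\mathcal K'/\mathbb R\zeta$ in the dual of $\mathcal K/\mathbb R\zeta$. Since $\mathcal K\subseteq\mathcal K'$, the first two assertions follow.

Finally, suppose $\lambda\in\mathcal L\setminus\mathbb Rq$ and $\eta_1\in\mathcal K\setminus\mathbb R\zeta$. Nondegeneracy gives $\eta_2\in\mathcal K$ with $\mathcal B_q(\eta_2,\cdot)=-\mathcal B_\lambda(\eta_1,\cdot)$ on $\mathcal K$. This contradicts the claim. ∎

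We now verify regularity.

**Condition (R1).** For fixed $y$, the convex set $Q(y)=\{q:f(q,y)=0\}$ is covered by finitely many independent subspaces $E_\zeta$. So it lies in one of them, and all contact triples with this $y$ have the same $x$. Likewise, $q$ determines $x$ and $y$.

Fix $j\in J'$. Suppose $v\in\mathbb R^S$ satisfies $A^v(i,y)=0$ for all $i\in I'$. For small $\epsilon$, both vectors $q\pm\epsilon v$ lie in $Q(y)$ after normalization. They share the strategy $x$, so $A^{q\pm\epsilon v}(x,j)\le0$, and hence $A^v(x,j)=0$.

By linear duality there is $a\in\mathbb R^{I'}$ with
$$a\otimes y+x\otimes e_j\in\mathcal K'=\mathcal K\subseteq\mathcal T. \tag{9}$$
Elements of $\mathcal T$ vanish outside the columns $J$, so $j\in J$. Thus $J'=J$. For pure $y$, this is (R1).

**Strict complementarity for mixed $y$.** Suppose $|J|\ge2$. The element (9) is not a multiple of $\zeta$, so $\mathcal L=\mathbb Rq$. Hence
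$$\dim\mathcal K=\dim\mathcal T-|S'|+1,\qquad\dim\mathcal K'\ge\dim\mathcal T'-|S|+1,$$
where the inequality holds because $A^q$ vanishes on $\mathcal T'$. As $\mathcal K=\mathcal K'$, we get $S'=S$ and $I'=I$.

**Growth for mixed $y$.** The point $(q,y,0)$ maximizes $t$ subject to $A^{q'}(i,y')\ge t$ for all $i$, with $q'\in\Delta^K$ and $y'\in\Delta^n$. The vector $x$ is its multiplier, and complementarity is strict.

The active gradients are independent. A dependence would give $a\in\mathbb R^I$ of sum zero with $A^\theta(a,y)$ constant on $S$ and $A^q(a,j)$ constant on $J$. Both constants equal $A^q(a,y)=0$. Then $a\otimes y\in\mathcal K$ and $\mathcal B_q(a\otimes y,\cdot)=0$, so $a=0$ by Lemma 7.

The critical cone is the subspace $\mathcal C$ of pairs $(v,b)\in\mathbb R^S\times\mathbb R^J$, each of sum zero, with
$$A^v(i,y)+A^q(i,b)=0\qquad(i\in I).$$
By the second-order necessary condition [19], the quadratic form $A^v(x,b)$ is nonpositive on $\mathcal C$. Suppose it vanishes at $(v,b)\in\mathcal C$. Then $(v,b)$ maximizes it on $\mathcal C$, so there is $a\in\mathbb R^I$ with
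$$A^\theta(x,b)+A^\theta(a,y)=0\quad(\theta\in S),\qquad A^v(x,j)+A^q(a,j)=0\quad(j\in J).$$
The multipliers of the two sum constraints are zero, as averaging with $q$ and with $y$ shows.

Thus $\eta=a\otimes y+x\otimes b\in\mathcal K$, and $\mathcal B_q(\eta,\eta')=-A^v\cdot\eta'$ for all $\eta'\in\mathcal T$. This vanishes on $\mathcal K$, so $\eta\in\mathbb R\zeta$ and $b=0$. It follows that $v\in\mathcal L=\mathbb Rq$, so $v=0$.

The form is therefore negative definite. The second-order sufficient condition [19] gives, near $(q,y)$,
$$f(q',y')\le-c\,(|q'-q|+|y'-y|)^2.$$
If $\mathcal C=\{0\}$, every feasible directional derivative is negative, and the bound holds with exponent 1. Since $y$ is the only optimal strategy at $q$, optimal strategies at nearby $q'$ are close to $y$. So $g$ inherits these growth bounds.

In particular, the convex set $Q(y)$ is the single point $q$. By Lemma 5 there are finitely many such points, and each lies outside the span of the other contacts. Each is therefore a vertex of $\Pi$. This proves (R2).

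The positive-measure statement is proved in Appendix E. ∎

## Appendix D: Proof of Theorem 3

### D.1 Condition (R3) Is Generic

Continue in the setting of Appendix C with $K=2$. At a curved contact,
$$1\le\dim\mathcal C=|S|+|J|-1-|I|.$$
The $I\times J$ block of $A^q$ has right kernel $\mathbb Ry$, because $y$ is the only optimal strategy and $I'=I$. Its left kernel contains $x$, so $|I|\ge|J|$. Hence $|S|=2$, $|I|=|J|$, and $x$ is the only optimal strategy too. Lemma 5 leaves room for at most one other contact.

Suppose $|Q|=2$ and $\bar q=\mu_1\lambda^1+\mu_2\lambda^2$ is a multiplier that is a positive multiple of a curved contact $q$. Suppose also that no multiplier is interior to $\operatorname{cone}Q$. Then the line $\mathbb Rq$ supports $\mu_1\Lambda_1+\mu_2\Lambda_2$ at $\bar q$.

The point $w$ is one of the finitely many corners of $W$. So this line has an outer normal $\xi$ that is algebraic over $\mathbb Q(C)$. Each $\Lambda_\theta$ is a polyhedron defined over $\mathbb Q(R,C)$. Therefore $\xi\cdot\lambda^\theta=\max_{\lambda\in\Lambda_\theta}\xi\cdot\lambda$ is algebraic over $\mathbb Q(R,C)$.

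Since $\sum\mu_\theta\,\xi\cdot\lambda^\theta=0$, independence of $\mu$ forces both $\lambda^\theta$ to be multiples of $q$. But $q$ is strictly positive, and each $\lambda^\theta$ has a nonpositive coordinate. This gives $\bar q\le0$, a contradiction.

### D.2 The Local Potential

From now on assume only (R1)–(R3). Fix a curved contact $p_0$, with optimal strategies $x,y$ and parameters $h_0,\sigma_0$. Write $v=p-p_0$. If there is a second contact, relabel the types so that it lies at $v_1>0$.

Uniqueness of the optimal strategies implies that $|I|=|J|$ and that actions outside these supports are strictly suboptimal. It also implies that the $I\times J$ block of $A^{p_0}$ has corank one. So nearby games have smooth optimal strategies $x(p),y(p)$ with the same supports, and
$$g(p)=\tfrac12h_0v^2+O(|v|^3),\qquad h_0>0.$$
Put $\xi_j=B(x,j)$. Then $\sum y_j\xi_j=-g'(p_0)=0$. Also $\sigma_0>0$, since otherwise $g(p)=-A^p(x,y(p))$ would vanish near $p_0$.

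For parameters $h,\sigma$ close to $h_0,\sigma_0$, let $\gamma=\sigma^2/h$ and
$$\chi_\tau(s)=\frac{s^2}{2h\tau}\quad(\nu=1),\qquad\chi_\tau(s)=\frac{s^2}{2h\tau}-\gamma\ln(-s),\ \ s<0\quad(\nu=3).$$
Let $\chi^*_\tau(v)=\sup_s[vs-\chi_\tau(s)]$. Below, $s$ denotes the maximizer, so that $v=\chi_\tau'(s)$, and $\omega=\chi_\tau''(s)$. Direct substitution gives the key identity
$$-\frac h2v^2+\frac{\sigma^2}2\omega+\frac{s^2}{2h\tau^2}=\frac{\nu\gamma}{2\tau}. \tag{10}$$

The ratio $r=|s|/(h\tau)$ equals $|v|$ if $\nu=1$, and solves $r(r+v)=\gamma/(h\tau)$ if $\nu=3$. So $r$ is nonincreasing in $\tau$, and $r^2=O(v^2+1/\tau)$. Substituting $s$ into $\chi^*_{\tau+1}$, and using the envelope theorem for the upper bound, gives
$$\frac{s^2}{2h\tau(\tau+1)}\le\chi^*_{\tau+1}(v)-\chi^*_\tau(v)\le\frac{s^2}{2h\tau^2}. \tag{11}$$

For $|v|\le\delta$ we have $\omega=O(\delta^2+1/\tau)$. Moving $s$ by $O(1)$ changes $\chi_\tau''$ by a factor $1+o(1)$. In the next two subsections, $o(1)$ refers to $\delta\to0$ and $\tau\to\infty$.

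### D.3 The Upper Bound

At each curved contact choose $h<h_0$ and $\sigma>\sigma_0$. Let $k(p)$ be the affine function equal to $\nu\gamma/2$ at curved contacts and to 0 at any other contact. If $|Q|=1$, take it to be constant.

For each curved contact, let $\widehat\chi_\tau$ agree with $\chi_\tau^*$ on $[-\delta,\delta]$ if $\nu=1$, and on $[-\delta,\infty)$ if $\nu=3$. Continue it along its tangent lines elsewhere. Set
$$\Psi_\tau(p)=\sum_{\text{curved}}\widehat\chi_\tau+\Psi^{(1)}_\tau(p)+b_1p^2+c_1\tau\,d_\Pi(p)^2-k(p)\ln\tau.$$
We choose $\delta$ small, then $c_1>0$ small and $b_1$ large. We verify (3) with $\rho_\tau=O(\tau^{-2})$ in three regions. It suffices to treat large $\tau$.

*Near a curved contact, $|v|\le\delta/2$.* For bounded $\xi$, consider $(v'-v)\xi$ minus the divergence of $\chi^*_\tau$. Its maximum over $v'$ is
$$\chi_\tau(s+\xi)-\chi_\tau(s)-v\xi=(1+o(1))\,\omega\xi^2/2.$$
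The maximizer is $v'=v+O(\omega)$, which lies in $(-\delta,\delta)$. By concavity, the maximum is the same for $\widehat\chi_\tau$.

Choose $a\in\mathbb R^I$ of sum zero with $A^{p_0}(a,j)=\sigma_0^2-\xi_j^2$ for $j\in J$. This is possible because the right side has $y$-average zero. Play $x'=x(p)+\omega a/2$. Columns outside $J$ remain strictly worse, so for all $j$ and $p'$,
$$A^{p'}(x',j)-D_\tau(p',p)\le-g(p)+(1+o(1))\sigma_0^2\omega/2\le-g(p)+\sigma^2\omega/2.$$
The term of the other curved contact, if any, has $s=O(1)$ here, so its increment is $O(\tau^{-2})$. By (4), (10) and (11), the left side of (3) is at most
$$-\big(g(p)-\tfrac h2v^2\big)+c_1v^2+O(|v|/\tau+\tau^{-2}).$$
Since $h<h_0$, this is at most $O(\tau^{-2})$.

*Near a contact that is not curved.* Use (4) and (5) with $a=1$. The remaining increments total at most $c_1d_\Pi^2+O(d_\Pi/\tau+\tau^{-2})$, because $k\ge0$ on $\Pi$. The term $-c\,d_\Pi^2$ in (5) again leaves $O(\tau^{-2})$.

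*Elsewhere.* The increments of $\widehat\chi_\tau$ converge uniformly as $\tau\to\infty$. This follows from (11), and from the fact that $s-h\tau v$ converges at each truncation point. The limit is at most $\min(hv^2/2,h\delta)$, and is zero for $v\ge0$ when $\nu=3$. For small $\delta$, the sum of these limits lies below $g$ on this region by a positive margin. An optimal $x$ of $A^p$ gives
$$A^{p'}(x,j)-D_\tau(p',p)\le-g(p)+O(1/b_1).$$
So the left side of (3) is negative for large $\tau$.

This establishes (3). We also have
$$\Psi_\tau\ge c_1\tau d_\Pi^2-k\ln\tau-O(1).$$
Let $d$ satisfy $q\cdot d\ge k(q)$ on $Q$, and let $0\le t\le\sqrt\tau$. Since $O(t\,d_\Pi)-c_1\tau d_\Pi^2\le O(1)$, Lemma 2 gives
$$\tau w+td+O\big(1+(\ln\tau-t)^+\big)\mathbf1\in W_\tau. \tag{12}$$

It remains to turn these threats into a policy. Let
$$F(w')=\max\{U(z'):z'\in\mathcal P,\ w(z')\ge w'\}.$$
This function is concave and piecewise linear, with $F(w)=V$. It is finite near $w$, because $w_\theta=C^\theta(x,y)<M_\theta$.

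By Appendix A.1, the multipliers are exactly the negatives of the supergradients of $F$ at $w$, restricted to $\operatorname{cone}Q$. Linear programming duality therefore gives a direction $d$ as above along which $F$ has derivative $-\kappa'$, where
$$\kappa'=\max\sum_q\alpha_qk(q)$$
and the maximum is over multipliers.

Let $L=\lceil\ln^2T\rceil$, and let $z'$ attain $F(w+d\ln T/L)$. In Lemma 1, use $z$ followed by $L$ rounds of $z'$. The last $\tau$ rounds pay at least $\tau w+td$, where $t=\min(1,\tau/L)\ln T\le\sqrt\tau$. By (12), we may take $\beta=O(\ln\ln T)$. Hence
$$\mathrm{Reg}_T\le\kappa'\ln T+O(\ln\ln T).$$
Letting $(h,\sigma)\to(h_0,\sigma_0)$ sends $\kappa'$ to $\kappa$.

### D.4 The Lower Bound

Now choose $h>h_0$ and $\sigma<\sigma_0$. Suppose the follower plays $j$ with total probability $y'_j$ and induces posteriors $p'_j$ that average to $p$. The definition of $e_\tau$ gives
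$$e_{\tau+1}(p)\ge\min_i\sum_jy'_jA^{p'_j}(i,j)+\sum_jy'_je_\tau(p'_j). \tag{13}$$

Choose $b\in\mathbb R^J$ of sum zero with
$$A^{p_0}(i,b)=\sigma_0^2-\sum_jy_j\xi_jB(i,j)\qquad(i\in I).$$
This is possible because the right side has $x$-average zero. For $|v|\le\delta/2$ and $j\in J$, take
$$y'_j=y_j(p)+\omega b_j,\qquad p'_j=p+\omega y_j\xi_j/y'_j.$$
The first term of (13) is then $-g(p)+(1+o(1))\sigma_0^2\omega$. The posterior has variance $(1+o(1))\sigma_0^2\omega^2$, so the expectation of $\chi^*_\tau$ rises by $(1+o(1))\sigma_0^2\omega/2$.

Let $k_0(v)=\gamma/2$ if $\nu=1$, and $k_0(v)=\frac32\gamma(1-v/v_1)$ if $\nu=3$. Put $\widetilde\Phi_\tau=k_0\ln\tau-\chi_\tau^*$. By (10) and (11), for small $\delta$ and large $\tau$,
$$\begin{aligned}&\min_i\sum_jy'_jA^{p'_j}(i,j)+\mathbb E\,\widetilde\Phi_\tau(v')-\widetilde\Phi_{\tau+1}(v)\\&\qquad\ge\tfrac h2v^2-g(p)-O(|v|/\tau+\tau^{-2})\ \ge\ -O(\tau^{-2}).\end{aligned}\tag{14}$$

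If $\nu=1$, let $\Phi_\tau=\widetilde\Phi_\tau$ on $[-\delta,\delta]$. If $\nu=3$, define $\Phi_\tau$ on $[-\delta,v_1]$ by restricting the supremum in $\chi^*_\tau$ to $s\le-2\gamma/\delta$. Then $\Phi_\tau\ge\widetilde\Phi_\tau$, with equality up to $v_\tau^*=\chi_\tau'(-2\gamma/\delta)\in(0,\delta/2)$. Beyond that point $\Phi_\tau$ is affine.

Let $m_\tau$ be the maximum of $\Phi_\tau-e_\tau$ on this interval. For large $\tau$, we bound $\Phi_{\tau+1}-e_{\tau+1}$ on three pieces.

- On $[-\delta,-\delta/2]$, and on $[\delta/2,\delta]$ if $\nu=1$, it is negative. Indeed, $e_\tau\ge-\tau g$, while $\Phi_\tau\le O(\ln\tau)-h\tau v^2/2$.
- On $[-\delta/2,\delta/2]$ if $\nu=1$, or $[-\delta/2,v^*_{\tau+1}]$ if $\nu=3$, it is at most $m_\tau+O(\tau^{-2})$ by (13) and (14).
- On $[v^*_{\tau+1},v_1]$ it is convex, so its maximum is at an endpoint. At $v_1$ it is bounded above, since $k_0(v_1)=0$ and $e_{\tau+1}\ge0$ there.

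Hence $m_\tau$ is bounded above.

For $\nu=1$, this gives $e_T(p_0)\ge\frac\gamma2\ln T-O(1)$. For $\nu=3$ and each fixed $v\in(0,v_1)$, it gives
$$e_T(p_0+v)\ge\tfrac32\gamma(1-v/v_1)\ln T-O(1).$$

If both contacts $q_0,q_1$ are curved, split an interior multiplier into $(\alpha_0-\epsilon)q_0+\epsilon q_1$ and $\epsilon q_0+(\alpha_1-\epsilon)q_1$. The two bounds add, because $e_T$ is superadditive. By (R3) and convexity, a nonzero multiplier on the ray of a curved contact is a limit of interior multipliers.

Apply (2), and let $\epsilon\to0$ and $(h,\sigma)\to(h_0,\sigma_0)$. We obtain $\liminf\mathrm{Reg}_T/\ln T\ge\kappa$. ∎

## Appendix E: The Examples and Corollary 1

**Examples 1 and 2.** In both games $R+C^\theta\le1$ entrywise. For $w\in W\cap[0,1]^2$, let type $\theta$ always attack his own target and succeed a fraction $w_\theta$ of the time. This assignment lies in $\mathcal P$ and earns $1-\mu\cdot w$. So $V=1-\operatorname{cav}u(1/2)$. At the optimum $\Lambda_\theta=\{e_\theta\}$, and the only multiplier is $\mu$.

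In Example 1, $u(p)=p(1-p)$. The only contact is $p=1/2$, with $h=2$ and $\sigma^2=1/4$. Conditions (R1)–(R3) hold, and $\kappa=1/16$.

In Example 2, $u(p)=\max\{p(1-p),4p/9\}$ and $w=(1/9,4/9)$. There is a curved contact at $p=1/3$, with $h=2$, $\sigma^2=2/9$ and weight $3/4$. The other contact is $Q_3=\{1\}$, with weight $1/4$. Guarding target 2 verifies (R1). Thus $\kappa=\frac32\cdot\frac34\cdot\frac19=\frac18$.

**The positive-measure statement.** The value $V$ is continuous at Example 1. Indeed, limits of feasible assignments are feasible. Conversely, an optimal assignment becomes strictly feasible after mixing in a little of the favorite cells and still less of the assignment $(s_\theta)$ from Lemma 1.

So in nearby games the optimal $w$ is close to $(1/4,1/4)$, and every contact is close to $1/2$. There $u$ is smooth and the optimal strategies are mixed, so no contact is sharp or lies in any $Q_j$. The multiplier is nonzero, since the maximum of $U$ over $\mathcal P$ is close to 1. Theorem 3 gives $\kappa>0$ for almost every nearby game.

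**Example 3.** Here $u\equiv0$ and $R+C^\theta\le1/6$. Letting type 1 sell at $1/3$ and type 2 buy at $2/3$ shows that $V=1/6$.

Against any policy, type 1 can sell with probability $\frac12+\epsilon$ and type 2 with probability $\frac12-\epsilon$, independently across rounds. Their average payoff in round $t$ is
$$\epsilon\left(\tfrac13+\mathbb E_1x_t-\mathbb E_2x_t\right).$$
Take $\epsilon=1/(18\sqrt T)$. By Pinsker's inequality, the two action sequences are within total variation distance $\epsilon\sqrt{8T}\le1/6$. So best responses earn at least $\sqrt T/108$ on average, and $U_T\le T/6-\sqrt T/108$. Proposition 1 gives the matching order.

**Proof of Corollary 1.** We have $Tv_T(p)=\inf_{d\in W_T}p\cdot d$. A threat guarantees its bound in the zero-sum game. Conversely, when the informed player ignores the other's realized actions, any strategy of hers averages to a policy.

Take $(C,p)$ algebraically independent, with $p$ unnormalized, and let $w$ minimize $p\cdot w$ over $W$. Then $p\cdot w=\operatorname{cav}u(p)$, and the total error is $e_T(p)$.

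Apply Lemma 4 to $Y=-W$ over $\mathbb Q(C)$. With (7), it shows that $\bar\Gamma\in\operatorname{span}Q$ for every $\Gamma\in\mathcal N$. So the conclusion of Lemma 6 holds, and Appendix C.2 shows that $w$ is regular. Lemmas 2 and 3 give $e_T(p)=O(\log T)$, and $e_T(p)=O(1)$ if no contact is curved.

For $K=2$, the first paragraph of Appendix D.1 applies. If $|Q|=2$, the contacts are algebraic over $\mathbb Q(C)$, so $p$ lies strictly between them. The regularizer of Appendix D.3 and Lemma 2 give $e_T(p)\le k(p)\ln T+O(1)$. Appendix D.4 gives the matching lower bound. ∎
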